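# Vertex-based Data-driven Predictive Control under Uniform Disturbances: A Trade-off between Data Length and Number of Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers for systems with unmeasured bounded disturbances are often certified at the vertices of a polytope of models. We study how much data such a design needs if only $N$ vertices may be used. We consider ARX systems with $p$ outputs, lag $\ell$, disturbances uniform on a cube, and recorded outputs of the order of the disturbance bound. Let $n=p\ell$ and $L=\ln(e+N/(pn))$. For every plant and experiment, with high probability, a quadratically stabilizable polytope that contains all consistent models requires $\Omega(n^2/\sqrt L)$ samples. A bounded robust control invariant set, under arbitrary nonlinear feedback, requires $\Omega(n^2/\sqrt{\ell L})$ samples. For $L\le cp^2$, both bounds persist in a local minimax sense when the polytope only has to contain the true plant. For well-conditioned stable plants with at most $p$ inputs and $N\ge Cpn$, a sampled polytope attains the first bound throughout this range, and the second if also $L,\ell\le p$.

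## I. Introduction

Data-driven predictive control replaces a given model by a measured trajectory. If the disturbances were not recorded, this trajectory is consistent with many systems. Teutsch, Kerz, Wollherr, and Leibold [1] parameterize the consistent disturbance data and treat chance constraints by sampling from them. The rest of their design is not sampled. The feedback gain, the terminal cost, the terminal set, and the first-step constraint adopted from [2] are all certified at every vertex of the polytope of consistent models. Similar vertex conditions appear in robust adaptive predictive control [3] and in data-driven invariant set design [4].

A natural way to simplify such a design is to use a polytope with fewer vertices. One may enclose the consistent set in a simpler polytope. One may also give up worst-case inclusion and use, for example, a scaled convex hull of consistent samples. Existing results do not say what this costs in data. The bounds in [5], [6] concern the diameter of the consistent set and the estimation error. Exponential sample complexity bounds [7] concern plants that are hard to control by any method. The lower bounds in [8] concern the complexity of the Lyapunov function for given vertices, and the vertex reduction in [9] is specific to interval matrices.

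In this work, we bound this cost for all polytopes at once. The key idea is a comparison of volumes. A polytope with few vertices that can be stabilized has small volume, whatever the controller. A short experiment leaves a consistent set of large volume, whatever the input. Our contributions, all for disturbances uniform on a cube, are as follows.

- **C1:** We bound the volume of the output coefficients in any polytope that admits a common quadratic Lyapunov function, or only a bounded robust control invariant set (Proposition 1).
- **C2:** We derive lower bounds on the data length, weighted by the output amplitude, for every plant and every causal experiment. A version for polytopes that need only contain the true plant holds on average over a neighborhood of any plant (Theorem 1).
- **C3:** We construct polytopes that attain these bounds up to constants for well-conditioned plants, in the ranges given in the abstract (Theorem 2 and Corollary 1).

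For well-conditioned plants with $n$ measured states, polynomially many vertices thus need almost $n^2$ samples, while $O(n)$ samples need $e^{\Omega(n^2)}$ vertices.

Several ideas come from earlier work. Testing a feedback against random parameters goes back to the uncertainty threshold principle [10]. We combine it with the duality between optimal designs and thinnest cylinders [11]. The construction adapts Gluskin's Gaussian polytopes [12] and the small-ball method; see [13].

*Organization.* Section II states the problem. Section III contains the two volume estimates, and Section IV the construction. The data requirements are derived in Section V and evaluated in Section VI. Section VII concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Stacking is denoted by $\mathrm{col}$, column-wise vectorization by $\mathrm{vec}$, and Lebesgue measure by $\mathrm{vol}$. The letters $c,C$ denote positive absolute constants, and $c_\kappa,C_\kappa$ depend only on a parameter $\kappa$. Unnumbered constants may change from line to line.

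## II. Problem Setup & Preliminaries

### A. Problem Setup

As in [1], consider the ARX system

$$y_k=\Theta^*z_k+d_k,\qquad z_k=\mathrm{col}(\xi_k,u_k)\in\mathbb R^r, \tag{1}$$

with $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and unknown $\Theta^*$. The extended state is

$$\xi_k=\mathrm{col}(u_{k-\ell},\dots,u_{k-1},\eta_k),\qquad \eta_k=\mathrm{col}(y_{k-\ell},\dots,y_{k-1})\in\mathbb R^n .$$

Here $n=p\ell$ and $r=(m+p)\ell+m$. We put $D=pn$ and define selection matrices by $\eta_k=\Pi z_k=\Pi_\xi\xi_k$. A model $\Theta\in\mathbb R^{p\times r}$ has the state-space form

$$\xi^+=\bar A\xi+\bar Bu+\tilde E\,(\Theta\,\mathrm{col}(\xi,u)+d), \tag{2}$$

where $\tilde E=\mathrm{col}(0,I_p)$, the matrix $\bar A$ shifts the stored inputs and outputs, and $\bar B$ stores the new input.

**Assumption 1 (Disturbances).** The $d_k$ are independent and uniform on $\mathbb D=[-1,1]^p$.

After scaling the outputs, this is the distribution used in the examples of [1].

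**Assumption 2 (Experiment).** The data $(z_t,y_t)_{t=1}^T$ are recorded from a fixed initial state $\xi_1$. Each input is a measurable function of the earlier data and of a random seed that is independent of the plant and the disturbances.

The set of consistent models is

$$\mathbb A=\{\Theta:\ y_t-\Theta z_t\in\mathbb D,\ t=1,\dots,T\}.$$

When the regressors span $\mathbb R^r$, this is the polytope whose vertices are used in [1]. Large signals can substitute for long experiments, so we define the *effective data length*

$$T_{\rm eff}=\frac1{\sqrt n}\sum_{t=1}^T\|\eta_t\| .$$

If all recorded outputs satisfy $\|y_t\|\le\bar y\sqrt p$, then $T_{\rm eff}\le\bar yT$.

**Definition 1 (Certificates).** Let $\mathbb Q=\mathrm{conv}\{\Theta_1,\dots,\Theta_N\}$.

- $\mathbb Q$ is *Q-certified* if there are $K$ and $P\succ0$ with $A_j^\top PA_j\prec P$ for all $j$, where $A_j=\bar A+\bar BK+\tilde E\Theta_j\mathrm{col}(I,K)$.
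- $\mathbb Q$ is *I-certified* if there is a nonempty bounded set $\mathbb X$ such that, for each $\xi\in\mathbb X$, some $u$ keeps the successor (2) in $\mathbb X$ for all $\Theta_j$ and all $d\in\mathbb D$.

The terminal cost in [1, Assumption 4] is a Q-certificate, and the terminal set is an I-certificate. A Q-certificate yields an I-certificate by taking a large sublevel set of $P$. An I-certificate restricts neither the feedback nor the shape of $\mathbb X$.

**Problem 1.** Given $N$, determine how much data is needed to obtain a certified polytope with at most $N$ vertices that contains $\mathbb A$, or at least $\Theta^*$.

The answer is expressed through

$$L=\ln\Big(e+\frac ND\Big),\qquad T_{\rm Q}(N)=\frac{n^2}{\sqrt L},\qquad T_{\rm I}(N)=\frac{n^2}{\sqrt{\ell L}} . \tag{3}$$

The symbol $\star$ stands for either Q or I.

### B. Tools from Convex Geometry

**Lemma 1 (Known results).**

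(a) [12], [14], [15] The convex hull of $N$ points in the unit ball of $\mathbb R^s$ satisfies $\mathrm{vol}^{1/s}\le C\sqrt{\ln(e+N/s)}/s$.

(b) [16] For a centered Gaussian measure $\gamma$, a symmetric closed convex set $\mathbb B$, and a slab $\mathbb S=\{x:|a^\top x|\le b\}$, we have $\gamma(\mathbb B\cap\mathbb S)\ge\gamma(\mathbb B)\gamma(\mathbb S)$.

(c) [17] Let $0<\varepsilon\le1/2$. With probability at least $1/2$, a set of $\lceil C(s/\varepsilon)\ln(1/\varepsilon)\rceil$ independent samples from a distribution on $\mathbb R^s$ meets every closed half-space of probability at least $\varepsilon$.

(d) [18, Lemma 5.5] A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.

We also use two standard facts [19]. A standard Gaussian $p\times q$ matrix has expected norm at most $\sqrt p+\sqrt q$. The unit sphere of $\mathbb R^s$ has a $\mu$-net of size at most $(1+2/\mu)^s$.

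## III. Volume of Model Sets

In this section, we estimate the volumes of certified polytopes and of the consistent set. Only the output coefficients are varied. For a model set $\mathbb Q$ and a model $\Theta$, define the slice

$$\mathbb Q[\Theta]=\{\Delta\in\mathbb R^{p\times n}:\ \Theta+\Delta\Pi\in\mathbb Q\}.$$

### A. Certified Polytopes

**Proposition 1 (Certified volume).** There is an absolute constant $C_1$ such that every $\star$-certified polytope $\mathbb Q$ with at most $N$ vertices satisfies

$$\mathrm{vol}(\mathbb Q[\Theta])^{1/D}\le C_1\frac{\sqrt n}{T_\star(N)}\qquad\text{for all }\Theta. \tag{4}$$

*Proof.* From the certificate we construct an affine map that sends all vertices into the unit ball of $\mathbb R^D$ and has a large determinant on slices. Lemma 1(a) then applies. The details are in Appendix A. ∎

**Remark 1.** Lemma 1(a) cannot be applied to the slice itself. A slice can have far more than $N$ vertices, and a certified polytope can have arbitrarily large diameter. The bound (4) does not depend on the gain, the condition number of $P$, or the size of $\mathbb X$.

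### B. Consistent Models

Let $\gamma_\sigma$ be the law of a $p\times n$ matrix with independent $\mathcal N(0,\sigma^2)$ entries. For a standard Gaussian variable $g$, put

$$\psi(x)=\Pr[|g|\le x],\qquad c_0=\int_0^\infty\big(\psi(x)^{-1/2}-1\big)\,dx<\infty .$$

**Proposition 2 (Consistent volume).** Let Assumptions 1 and 2 hold. Fix $\sigma>0$ and a symmetric closed convex set $\mathbb B\subseteq\mathbb R^{p\times n}$ with $\gamma_\sigma(\mathbb B)\ge1/2$. For every plant, the following implication holds with probability at least $1-e^{-D}$:

$$\sigma\sum_{t=1}^T\|\eta_t\|\le\frac n{2c_0}\quad\Longrightarrow\quad \mathrm{vol}(\mathbb B\cap\mathbb A[\Theta^*])^{1/D}\ge e^{-3}\sigma . \tag{5}$$

*Proof.* Put $b_{t,i}=1-|d_{t,i}|$. The slice $\mathbb A[\Theta^*]$ contains the intersection of the slabs $\{\Delta:|[\Delta\eta_t]_i|\le b_{t,i}\}$. Repeated use of Lemma 1(b) gives, for every realization of the data,

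$$\gamma_\sigma(\mathbb B\cap\mathbb A[\Theta^*])\ge\frac Z2,\qquad Z=\prod_{t,i}\psi\Big(\frac{b_{t,i}}{\sigma\|\eta_t\|}\Big).$$

Factors with $\eta_t=0$ equal one. Given the past, $\eta_t$ is fixed and the $b_{t,i}$ are independent and uniform on $[0,1]$. For $s>0$,

$$\int_0^1\psi(b/s)^{-1/2}\,db\le1+c_0s\le e^{c_0s}.$$

Hence $Z^{-1/2}\exp(-c_0p\sigma\sum_t\|\eta_t\|)$ has expectation at most one. By Markov's inequality it is at most $e^D$ with probability at least $1-e^{-D}$. On this event, the premise of (5) gives $Z\ge e^{-3D}$. The density of $\gamma_\sigma$ is at most $(\sqrt{2\pi}\sigma)^{-D}$, and $\sqrt{2\pi}\ge2$. The claim follows. ∎

**Remark 2.** The proof uses only that $\eta_t$ is determined before $d_t$ is drawn. It therefore also applies with $z_t$, $r$, $pr$, and $\mathbb A-\Theta^*$ in place of $\eta_t$, $n$, $D$, and $\mathbb A[\Theta^*]$.

## IV. Sampling-based Vertex Design

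In this section, we construct polytopes with a prescribed number of vertices. Their shape is sampled independently of the data, which determine only their location.

### A. Accuracy of the Data

Following [1], the input is split into a pre-stabilizing feedback and an excitation. Put $h=\ell+1$.

**Assumption 3 (Regular experiment).** We have $m\le p$, $\xi_1=0$, and $u_k=K\xi_k+v_k$, where $K$ stabilizes the plant. The $v_k$ are uniform on $[-1,1]^m$ and independent of each other and of the disturbances. With $s_k=\mathrm{col}(u_k,y_k)$ and $w_k=\mathrm{col}(v_k,d_k)$, both zero for $k\le0$, write the closed loop as

$$w_k=\sum_{j=0}^{\ell}G_js_{k-j},\qquad s_k=\sum_{j\ge0}H_jw_{k-j}.$$

The loop is *$\kappa$-regular* for a known $\kappa\ge1$, meaning that $\sum_j\|G_j\|\le\kappa$ and $\sum_j\|H_j\|\le\kappa$.

Every stable loop is $\kappa$-regular for some $\kappa$. Assumption 3 implies

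$$n\le r\le3n,\qquad \|s_k\|\le\kappa\sqrt{2p},\qquad \|z_k\|\le2\kappa\sqrt n,\qquad T_{\rm eff}\le\sqrt2\,\kappa T. \tag{6}$$

Let $\Theta_{\rm LS}$ be the least-squares estimate.

**Lemma 2 (Accuracy).** Let Assumptions 1 and 3 hold and let $T\ge C_\kappa n\ell$. With probability at least $1-e^{-n}$,

$$\max_{\Theta\in\mathbb A}\|\Theta-\Theta^*\|_F\le\rho:=C_\kappa\frac{n\sqrt p}{T},\qquad \|\Theta_{\rm LS}-\Theta^*\|\le C_\kappa\sqrt{\frac nT}. \tag{7}$$

*Proof.* The first bound uses the times at which a disturbance is close to the boundary of $\mathbb D$, as in [5]. We need a better dependence on the dimensions than [5] provides. Both bounds are proved in Appendix B. ∎

### B. Sampled Template

**Lemma 3 (Template).** There is an absolute constant $C_2$ with the following property. For $q\ge p$ and $L\ge1$, some polytope $\mathbb V_q\subset\mathbb R^{p\times q}$ has at most $C_2pq\,e^{L/2}$ vertices, each of norm at most $9$, and contains

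$$\mathbb K_q=\{X:\ \|X\|\le1,\ \|X\|_F^2\le L/(4q)\}.$$

*Proof.* Let $V$ have independent $\mathcal N(0,1/q)$ entries. Since $\mathrm E\|V\|\le2$, we have $\Pr[\|V\|>8]\le1/4$. Take $X\in\mathbb K_q$ and a closed half-space $\mathbb H\ni X$. Then

$$\Pr\big[X+V\in\mathbb H,\ \|X+V\|\le9\big]\ge\tfrac12-\tfrac14 .$$

The likelihood ratio of $X+V$ with respect to $V$ has second moment $\exp(q\|X\|_F^2)\le e^{L/4}$. The Cauchy–Schwarz inequality therefore gives

$$\Pr\big[V\in\mathbb H,\ \|V\|\le9\big]\ge\varepsilon:=e^{-L/4}/16 .$$

Apply Lemma 1(c) to the law of $V$ conditioned on $\|V\|\le9$. It yields at most $C_2pq\,e^{L/2}$ samples such that every closed half-space intersecting $\mathbb K_q$ contains one of them. By separation, their convex hull contains $\mathbb K_q$. ∎

For I-certificates we use a second template. Group the columns of $X\in\mathbb R^{p\times r}$ by lag into $X^{(0)},\dots,X^{(\ell)}$. Thus $X^{(0)}$ multiplies $u_k$, and $X^{(i)}$ multiplies $s_{k-i}$ for $i\ge1$. Place a copy of $\mathbb V_{m+p}$ in each group, with zeros elsewhere and with its last $p$ columns deleted for group $0$. Let $\mathbb V'$ be the convex hull of these $h$ copies.

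### C. Design Algorithm

**Algorithm 1 (Polytope with at most $N$ vertices).**

1. Compute $L$ from (3) and fix templates as in Lemma 3.
2. Record data as in Assumption 3.
3. Compute $\hat\Theta\in\arg\min_{\Theta\in\mathbb A}\|\Theta-\Theta_{\rm LS}\|$.
4. Return $\mathbb Q_{\rm Q}=\hat\Theta+\dfrac{\mathbb V_r}{20\kappa\sqrt h}$ or $\mathbb Q_{\rm I}=\hat\Theta+\dfrac{\mathbb V'}{20\kappa}$.

The estimate in Step 3 was proposed in [6]. It solves a semidefinite program and does not require the vertices of $\mathbb A$.

## V. Data Requirements

### A. Lower Bound

For $\Delta=[\Delta_1\ \cdots\ \Delta_\ell]$ with $p\times p$ blocks, define the neighborhood $\mathbb B_\delta=\{\Delta:\sum_i\|\Delta_i\|\le\delta\}$.

**Theorem 1 (Necessary data length).** There are absolute constants $c_3,C_3>0$ such that the following holds under Assumptions 1 and 2, for all $m,p,\ell,N,T$ and both certificates. Let $\mathcal S$ be the event $T_{\rm eff}\le c_3T_\star(N)$.

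(a) For every plant, outside an event of probability at most $e^{-D}$, the event $\mathcal S$ implies that no $\star$-certified polytope with at most $N$ vertices contains $\mathbb A$.

(b) Fix a model $\Theta_0$ and $\delta>0$ with $T_\star(N)\ge C_3n\sqrt\ell/\delta$. Let $\Theta^*=\Theta_0+\Delta\Pi$, where $\Delta$ is uniform on $\mathbb B_\delta$. Let $\mathbb Q$ be any polytope with at most $N$ vertices that depends measurably on the data and the seed. Then

$$\Pr\big[\mathcal S,\ \mathbb Q\text{ is }\star\text{-certified},\ \Theta^*\in\mathbb Q\big]\le2e^{-D}.$$

*Proof.* Let $\nu=C_1\sqrt n/T_\star(N)$ be the bound in (4). Set

$$\sigma=2e^4\nu,\qquad c_3=\frac1{4e^4c_0C_1},\qquad C_3=8e^4C_1 .$$

Then $\mathcal S$ is exactly the premise of (5), and the lower bound in (5) equals $2e\nu$.

(a) Apply Proposition 2 with $\mathbb B=\mathbb R^{p\times n}$. Outside the exceptional event, $\mathcal S$ implies $\mathrm{vol}(\mathbb A[\Theta^*])^{1/D}\ge2e\nu>\nu$. Proposition 1 then excludes every certified polytope containing $\mathbb A$.

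(b) Under $\gamma_\sigma$, the expectation of $\sum_i\|\Delta_i\|$ is at most $2\sigma\ell\sqrt p\le\delta/2$. Hence $\gamma_\sigma(\mathbb B_\delta)\ge1/2$.

Condition on the seed. The inputs, $\mathbb A$, and $\mathbb Q$ are then functions of $\mathbf y=(y_1,\dots,y_T)$. Given $\Delta$, the density of $\mathbf y$ is $2^{-pT}\mathbf 1\{\Delta\in\mathbb A[\Theta_0]\}$. Define $F(\mathbf y)=\mathrm{vol}(2\mathbb B_\delta\cap\mathbb A[\Theta_0])$. Fubini's theorem gives

$$\int2^{-pT}F(\mathbf y)\,d\mathbf y=2^D\,\mathrm{vol}(\mathbb B_\delta). \tag{8}$$

For each $\Delta\in\mathbb B_\delta$,

$$\Delta+(\mathbb B_\delta\cap\mathbb A[\Theta^*])\subseteq2\mathbb B_\delta\cap\mathbb A[\Theta_0].$$

By Proposition 2, the probability that $\mathcal S$ holds and $F<(2e\nu)^D$ is therefore at most $e^{-D}$.

If $F\ge(2e\nu)^D$ and $\mathbb Q$ is certified, Proposition 1 gives $\mathrm{vol}(\mathbb Q[\Theta_0])\le(2e)^{-D}F$. The probability that this occurs together with $\Delta\in\mathbb Q[\Theta_0]$ is thus at most

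$$\frac{(2e)^{-D}}{\mathrm{vol}(\mathbb B_\delta)}\int2^{-pT}F(\mathbf y)\,d\mathbf y=e^{-D},$$

by (8). Adding the two probabilities proves the claim. ∎

**Remark 3.** In (b), the designer may know $\Theta_0$ and $\delta$, and hence all input coefficients. Since randomization is allowed, (b) covers convex hulls of $N$ consistent samples drawn as in [1], with or without scaling. For fixed $\delta$ and small enough $c$, the hypothesis of (b) holds for both certificates if $L\le c\delta^2p^2$.

### B. Upper Bound

**Theorem 2 (Sufficient data length).** Let Assumptions 1 and 3 hold and let $N\ge CD$. Both polytopes of Algorithm 1 have at most $N$ vertices. Each of the following holds with probability at least $1-e^{-n}$.

(a) If $T\ge C_\kappa\max\{T_{\rm Q}(N),n\ell\}$, then $\mathbb Q_{\rm Q}$ is Q-certified and contains $\Theta^*$. If also $L\le n$, it contains $\mathbb A$.

(b) If $L\le p$ and $T\ge C_\kappa\max\{T_{\rm I}(N),n\ell\}$, then $\mathbb Q_{\rm I}$ is I-certified and contains $\mathbb A$.

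*Proof.* Put $q=m+p$. Since $pr\le3D$ and $hpq\le4D$, each template has at most $4C_2D\sqrt{e+N/D}$ vertices. This is at most $N$ for $N\ge CD$. We now work on the event (7).

(a) Put $\tau=1/(20\kappa\sqrt h)$. Since $\Theta^*\in\mathbb A$ and $T\ge C_\kappa n\ell$,

$$\|\hat\Theta-\Theta^*\|\le2\|\Theta_{\rm LS}-\Theta^*\|\le\tau .$$

Since $phr\le6n^2$ and $T\ge C_\kappa n^2/\sqrt L$, every $\Theta\in\mathbb A$ satisfies

$$\|\Theta-\hat\Theta\|_F\le2\rho\le\tau\sqrt{L/(4r)} .$$

Thus $\Theta^*-\hat\Theta\in\tau\mathbb K_r$, and so $\Theta^*\in\mathbb Q_{\rm Q}$. If $L\le n$, the last display also gives $\|\Theta-\hat\Theta\|\le\tau$, and so $\mathbb A\subseteq\mathbb Q_{\rm Q}$. Every vertex satisfies

$$\|\Theta_j-\Theta^*\|\le10\tau=\frac1{2\kappa\sqrt h}. \tag{9}$$

Let $\xi^+=A_K\xi+\tilde Ef$, $z=\mathrm{col}(I,K)\xi$, be the true plant under $u=K\xi$ with disturbance $f$. By Assumption 3, its $\mathcal H_\infty$ norm from $f$ to $z$ is at most $\kappa\sqrt h$. The strict bounded real lemma gives $P\succ0$ with

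$$(\xi^+)^\top P\xi^+-\xi^\top P\xi<4\kappa^2h\|f\|^2-\|z\|^2\qquad\text{for all }(\xi,f)\ne0 .$$

For $f=(\Theta_j-\Theta^*)z$, the right-hand side is nonpositive by (9). Hence $(K,P)$ is a Q-certificate.

(b) Put $\tau=1/(20\kappa)$. Since $L\le p$, the set $\mathbb K_q$ is the Frobenius ball of radius $\sqrt{L/(4q)}\le1$. Therefore $\mathbb V'$ contains every $X$ with $\sum_i\|X^{(i)}\|_F\le\sqrt{L/(4q)}$. Since $phq\le4n^2/\ell$ and $T\ge C_\kappa n^2/\sqrt{\ell L}$, every $\Theta\in\mathbb A$ satisfies

$$\sum_i\|(\Theta-\hat\Theta)^{(i)}\|_F\le2\rho\sqrt h\le\tau\sqrt{L/(4q)} .$$

It follows that $\mathbb A\subseteq\mathbb Q_{\rm I}$, and that every vertex satisfies $\sum_i\|(\Theta_j-\Theta^*)^{(i)}\|\le10\tau$. Consequently,

$$\|(\Theta_j-\Theta^*)z_k\|\le\frac{\bar s_k}{2\kappa},\qquad \bar s_k:=\max_{i\le k}\|s_i\| . \tag{10}$$

Run (2) from the origin with $u=K\xi$ and arbitrary sequences of vertices and disturbances. This is the true closed loop driven by a disturbance of norm at most $\sqrt p+\bar s_k/(2\kappa)$ at time $k$. Hence $\bar s_k\le\kappa\sqrt p+\bar s_k/2$, that is,

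$$\bar s_k\le2\kappa\sqrt p . \tag{11}$$

The set of states reachable from the origin is thus bounded. It is invariant by construction, so it is an I-certificate. ∎

**Remark 4 (Terminal ingredients).** In case (a), all of [1, Assumption 4] holds for the vertices of $\mathbb Q_{\rm Q}$, provided the input-output constraint set contains the ball of radius $2\kappa\sqrt p$ in its interior. Scaling $P$ gives the terminal cost. For the terminal set, note that (9) also implies (10) and (11). Let $\mathbb X_0$ be the closed convex hull of the reachable set, $\mathbb E$ the unit ellipsoid of $P$, and $\lambda<1$ its contraction factor. Any polytope between $\mathbb X_0+\lambda\varepsilon\mathbb E$ and $\mathbb X_0+\varepsilon\mathbb E$ is robustly invariant. It satisfies the constraints for small $\varepsilon>0$.

### C. Sharpness

Fix $\kappa\ge2$ and use the experiment of Assumption 3 with $K=0$. Call a rule *successful* if, for every $\kappa$-regular plant, it returns with probability at least $1/2$ a $\star$-certified polytope that has at most $N$ vertices and contains the plant. Let $T^{\min}_\star(N)$ be the least data length for which a successful rule exists.

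**Corollary 1 (Sharp trade-off).** Let Assumption 1 hold, and let $m\le p$, $N\ge CD$, and $L\le cp^2$. Then

$$c\,\frac{n^2}{\sqrt L}\le T^{\min}_{\rm Q}(N)\le C_\kappa\frac{n^2}{\sqrt L}.$$

If in addition $L\le p$ and $\ell\le p$, then

$$c\,\frac{n^2}{\sqrt{\ell L}}\le T^{\min}_{\rm I}(N)\le C_\kappa\frac{n^2}{\sqrt{\ell L}}.$$

*Proof.* In the stated ranges, $n\ell\le T_\star(N)$. The upper bounds thus follow from Theorem 2.

For the lower bounds, take $\Theta_0=0$ and $\delta=1/2$ in Theorem 1(b). A Neumann series shows that all plants in this neighborhood are $2$-regular. By (6), $T_{\rm eff}\le2\sqrt2\,T$. For small $c$, the condition $1\le L\le cp^2$ implies both the hypothesis of Theorem 1(b) and $D\ge2$. If $2\sqrt2\,T\le c_3T_\star(N)$, the average success probability is at most $2e^{-D}<1/2$. No rule is then successful. ∎

Where both statements apply, requiring a quadratic terminal cost in addition to invariance multiplies the necessary data length by a factor of order $\sqrt\ell$.

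## VI. Evaluation

We first compare with the unmodified design of [1]. Its list of vertices remains exponentially long however much data is collected.

**Corollary 2 (Vertices of the consistent set).** Under the hypotheses of Lemma 2, with probability at least $1-2e^{-n}$, the number $N_{\rm v}$ of vertices of $\mathbb A$ satisfies

$$\ln\big(e+N_{\rm v}/(pr)\big)\ge c_\kappa\,pn .$$

*Proof.* Apply Remark 2 with $\sigma=r/(4c_0\kappa\sqrt n\,T)$. The premise holds by (6), so $\mathrm{vol}(\mathbb A)^{1/(pr)}\ge c_\kappa\sqrt n/T$ with probability at least $1-e^{-pr}$. On the event (7), Lemma 1(a) bounds the same quantity by $C\rho\sqrt{\ln(e+N_{\rm v}/(pr))}/(pr)$. Comparing the two bounds gives the claim. ∎

By contrast, Theorem 2(a) encloses $\mathbb A$ in a Q-certified polytope with $O(pn)$ vertices once $T\ge C_\kappa n^2$.

Next, consider measured states, so that $\ell=1$ and $p=n$. Then $T_{\rm Q}=T_{\rm I}$. Since a Q-certificate yields an I-certificate, both obey the first law of Corollary 1. Table I lists its values for large $n$.

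**Table I.** Necessary and sufficient data length for $\kappa$-regular plants with measured state.

| Number of vertices $N$ | Order of the data length |
|---|---|
| $Cn^2$ | $n^2$ |
| $n^a$, fixed $a>2$ | $n^2/\sqrt{\ln n}$ |
| $\exp(n^b)$, fixed $0<b<2$ | $n^{2-b/2}$ |
| $\exp(cn^2)$ | $n$ |

The extra data are a cost of the vertex description. With $T\ge C_\kappa n$, the spectral-norm ball of radius $1/(20\kappa\sqrt2)$ around $\Theta_{\rm LS}$ already contains the plant with high probability, by Lemma 2. The argument after (9) gives a common quadratic Lyapunov function for this whole ball. Every design with polynomially many vertices therefore needs $\Omega(n/\sqrt{\ln n})$ times as much data as this norm-bounded description.

## VII. Conclusion

We quantified how far the vertex-based part of [1] can be simplified when the disturbances are uniform on a cube. With $N$ vertices, the effective data length must be at least of order $n^2/\sqrt L$ for a quadratic certificate, and $n^2/\sqrt{\ell L}$ for robust invariance under any feedback. Sampled polytopes attain these orders for regular plants in the ranges of Corollary 1.

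Outside these ranges, in particular for few outputs and long lags, our upper and lower bounds need not match. The constants have not been optimized. The lower bounds concern certificates checked at the vertices of a polytope that contains the plant. They do not cover tests that exploit further structure, such as the S-procedure or the reduction in [9].

## Appendix

### A. Proof of Proposition 1

Suppose an affine map $\phi:\mathbb R^{p\times r}\to\mathbb R^D$ sends every $\Theta_j$ into the unit ball. Suppose also that the linear map $\Delta\mapsto\phi(\Theta+\Delta\Pi)-\phi(\Theta)$ has determinant of modulus $\chi^D$. This map sends $\mathbb Q[\Theta]$ into a translate of $\phi(\mathbb Q)$. Lemma 1(a) gives

$$\mathrm{vol}(\mathbb Q[\Theta])^{1/D}\le\frac{C\sqrt L}{\chi D}.$$

Since $D\sqrt{\ell/p}=n^{3/2}$, it suffices to achieve $\chi^2\ge\ell/p$ for a Q-certificate and $\chi^2\ge1/(2p)$ for an I-certificate.

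**1) Quadratic certificates.** Define

$$R=\tilde E^\top P\tilde E,\qquad F_*=-R^{-1}\tilde E^\top P(\bar A+\bar BK),\qquad A_*=\bar A+\bar BK+\tilde EF_* .$$

Then $\tilde E^\top PA_*=0$. With $F_j=\Theta_j\mathrm{col}(I,K)$, we have $A_j=A_*+\tilde E(F_j-F_*)$. The certificate becomes

$$(F_j-F_*)^\top R\,(F_j-F_*)\prec W:=P-A_*^\top PA_* .$$

Thus $W\succ0$ and $\|R^{1/2}(F_j-F_*)W^{-1/2}\|\le1$.

Put $Y=\Pi_\xi W^{-1}\Pi_\xi^\top$ and $U=W^{-1/2}\Pi_\xi^\top Y^{-1/2}$. The matrix $U$ has orthonormal columns. Hence

$$\phi(\Theta)=p^{-1/2}R^{1/2}\big(\Theta\,\mathrm{col}(I,K)-F_*\big)W^{-1/2}U$$

sends every vertex into the Frobenius unit ball of $\mathbb R^{p\times n}$. On slices it acts as $\Delta\mapsto p^{-1/2}R^{1/2}\Delta Y^{1/2}$, so

$$\chi^2=p^{-1}(\det R)^{1/p}(\det Y)^{1/n}. \tag{12}$$

Let $\mathcal C=[A_*^{\ell-1}\tilde E\ \cdots\ A_*\tilde E\ \ \tilde E]$ and $\mathcal R=\mathcal C\,(I_\ell\otimes R^{-1/2})$. Telescoping gives $\sum_{k<\ell}(A_*^k)^\top WA_*^k\preceq P$. Therefore $\mathrm{tr}(\mathcal R^\top W\mathcal R)\le p$.

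The matrix $A_*$ shifts the stored outputs, so $\Pi_\xi\mathcal C$ is block triangular with identity diagonal blocks. Thus $\det(\Pi_\xi\mathcal R)^2=(\det R)^{-\ell}$. Moreover, $UU^\top\preceq I$ gives $W\succeq\Pi_\xi^\top Y^{-1}\Pi_\xi$. The arithmetic–geometric mean inequality now yields

$$p\ge\mathrm{tr}\big((\Pi_\xi\mathcal R)^\top Y^{-1}\Pi_\xi\mathcal R\big)\ge n(\det Y)^{-1/n}(\det R)^{-1/p}.$$

Together with (12), this proves $\chi^2\ge n/p^2=\ell/p$.

**2) Invariance certificates.** Split the entries of a model $\Theta$ into $a=\mathrm{vec}(\Theta\Pi^\top)\in\mathbb R^D$ and the vector $b$ of its input coefficients.

*Step 1: random vertices.* Let $\Theta$ be a random vertex with an arbitrary distribution $\lambda$. Let $g$ be the residual of the best affine prediction of $a$ from $b$. Then $g$ has mean zero and is uncorrelated with $b$. We claim that $\Sigma=\mathrm E[gg^\top]$ satisfies

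$$(\det\Sigma)^{1/D}\le1/n. \tag{13}$$

Write $g=\mathrm{vec}\,\Gamma$ with $\Gamma\in\mathbb R^{p\times n}$. The matrix $\Theta-\Gamma\Pi$ is an affine function of $b$, so it is uncorrelated with $\Gamma$. For every fixed $z$ and $\eta=\Pi z$, it follows that

$$\mathrm{Cov}(\Theta z)\succeq\mathrm E[\Gamma\eta\eta^\top\Gamma^\top]. \tag{14}$$

Run (2) from a point $\xi_0\in\mathbb X$, with inputs chosen as in Definition 1. At every step, draw a vertex from $\lambda$ and a disturbance uniformly from $\{-1,1\}^p$, all independently. Each variable takes finitely many values, so no measurability issue arises. Let $\mathcal F_k$ be generated by the draws before time $k$, and put

$$S_k=\mathrm E[\mathrm{Cov}(y_k\mid\mathcal F_k)],\qquad X_k=\mathrm E[\eta_k\eta_k^\top].$$

The $S_k$ are bounded because the state stays in $\mathbb X$. By (14), $S_k\succeq I+\mathrm E[\Gamma X_k\Gamma^\top]$. Hence $\varsigma_k:=(\det S_k)^{1/p}\ge1$, and

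$$p\ge\mathrm{tr}\big(S_k^{-1}\mathrm E[\Gamma X_k\Gamma^\top]\big)=\mathrm{tr}\big((X_k\otimes S_k^{-1})\Sigma\big)\ge D\,\frac{(\det X_k)^{1/n}(\det\Sigma)^{1/D}}{\varsigma_k}.$$

For $k\ge\ell$, factor $\det X_k$ into successive block Schur complements. The complement belonging to $y_{k-i}$ is the error second moment of a linear prediction of $y_{k-i}$ from earlier outputs. It is therefore at least $S_{k-i}$. Thus $\det X_k\ge\prod_{i=1}^\ell\det S_{k-i}$, and

$$\varsigma_k\ge n(\det\Sigma)^{1/D}\min_{1\le i\le\ell}\varsigma_{k-i}.$$

If (13) failed, $\varsigma_k$ would grow geometrically. This contradicts boundedness and proves (13).

*Step 2: duality.* Let $(a_j,b_j)$ be the entries of $\Theta_j$. Consider the convex program

$$\omega=\sup_{\Lambda\succ0,\ \Lambda',\ o}\big\{2\ln\det\Lambda:\ \|\Lambda a_j+\Lambda'b_j+o\|^2\le1\ \text{ for all }j\big\}.$$

Each feasible point defines a map $\phi(\Theta)=\Lambda a+\Lambda'b+o$ with $\chi^D=\det\Lambda$. It thus suffices to prove $\omega\ge-D\ln p$, and we may assume $\omega<\infty$.

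Slater's condition holds for small $\Lambda$ and $\Lambda'=0$, $o=0$. Hence there are $\mu\ge0$ and a distribution $\lambda$ on the vertices such that

$$\omega=\sup_{\Lambda\succ0,\ \Lambda',\ o}\Big\{2\ln\det\Lambda+\mu\big(1-\mathrm E_\lambda\|\Lambda a+\Lambda'b+o\|^2\big)\Big\}.$$

Apply Step 1 to this $\lambda$. By (13), adding a nonnegative multiple of $I$ to $\Sigma$ gives a matrix $\Sigma'\succ0$ with $\det\Sigma'=n^{-D}$. Choose $\Lambda=(D\Sigma')^{-1/2}$, and choose $\Lambda',o$ so that $\Lambda a+\Lambda'b+o=\Lambda g$. The expectation then equals $\mathrm{tr}(\Sigma'^{-1}\Sigma)/D\le1$. Therefore

$$\omega\ge2\ln\det\Lambda=D\ln(n/D)=-D\ln p .\qquad∎$$

### B. Proof of Lemma 2

Fix an output index $i$. Put $\epsilon_t=\mathrm{sign}(d_{t,i})$ and $\alpha=1/(28\kappa)$. The *window* of a time $t$ is $\{t-\ell,\dots,t\}$. Let $\omega_t\in\mathbb R^r$ collect $v_{t-\ell},\dots,v_t$ and $d_{t-\ell},\dots,d_{t-1}$.

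**1) Separated regressors.** Let $J\subseteq\{\ell+1,\dots,T\}$ consist of $M$ times with disjoint windows. Suppose that:

- all entries of $w_1,\dots,w_T$ are independent, symmetric, almost surely nonzero, and bounded by one;
- for $t\in J$, the entries of $\omega_t$ are uniform on intervals of length at least one.

We claim that there is $M_0=\lceil C_\kappa n\rceil$ such that, for $M\ge M_0$, with probability at least $1-2e^{-M/64}$, all unit vectors $x$ satisfy

$$\sum_{t\in J}(x^\top z_t)^2\le64\kappa^2M,\qquad \#\{t\in J:\epsilon_tx^\top z_t\ge\alpha\}\ge\frac M{16}. \tag{15}$$

For the first inequality, take unit vectors $a\in\mathbb R^J$ and $x\in\mathbb R^r$. Since the windows are disjoint, $\sum_{t\in J}a_tx^\top z_t$ is a linear form in $(s_k)$ with a unit coefficient vector. It is thus a linear form in $(w_k)$ with coefficient norm at most $\kappa$. By Hoeffding's inequality, it exceeds $4\kappa\sqrt M$ with probability at most $e^{-8M}$. Take $1/4$-nets for $a$ and $x$, which give at most $9^{M+r}\le9^{2M}$ pairs. Passing from the nets to the spheres costs a factor of two. The first inequality therefore fails with probability at most $e^{-M}$.

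For the second inequality, order the entries of $z_t$ and $\omega_t$ chronologically, with inputs before outputs. Then $\omega_t=\mathcal Gz_t+\zeta_t$, where $\zeta_t$ depends only on $w_k$ with $k<t-\ell$. The matrix $\mathcal G$ is unit lower triangular. It is a submatrix of the block Toeplitz matrix of $(G_j)$, so $\|\mathcal G\|\le\kappa$ and $\|\mathcal G^{-\top}x\|\ge1/\kappa$.

Given $w_k$ for $k<t-\ell$, the variable $x^\top z_t$ is therefore log-concave with variance at least $1/(12\kappa^2)$. By Lemma 1(d), the conditional probability of $|x^\top z_t|<2\alpha$ is at most $4\sqrt{12}\,\alpha\kappa\le1/2$. The sign $\epsilon_t$ is symmetric and independent of $z_t$ and the past. Hence $\epsilon_tx^\top z_t\ge2\alpha$ has conditional probability at least $1/4$. By the Azuma–Hoeffding inequality, it holds for at least $M/8$ times $t\in J$, except with probability $e^{-M/32}$.

Apply this to a net of mesh $\alpha/(32\kappa)$. For large $C_\kappa$, the net has at most $e^{M/64}$ points. By the first inequality in (15), moving from a net point to a unit vector within the mesh changes at most $M/16$ of the values by more than $\alpha$. This proves (15).

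**2) Radius of the consistent set.** Put $\beta=16M_0/T$. We may assume $T\ge64hM_0$, so that $2h\beta\le1/2$. Call $t$ a *hit* if $|d_{t,i}|>1-\beta$. Form $\lfloor T/(2h)\rfloor$ consecutive blocks of length $2h$. Call a block *good* if it contains exactly one hit and this hit lies in its second half.

The blocks are good independently, each with probability $h\beta(1-\beta)^{2h-1}\ge h\beta/2$. The expected number of good blocks is at least $\beta T/8=2M_0$. By Chernoff's inequality, there are at least $M_0$ of them, except with probability $e^{-M_0/4}$.

Condition on the set of hits, and let $J$ consist of the hits in the first $M_0$ good blocks. Their windows are disjoint and contain no other hit. The hypotheses of part 1 hold under the conditional law.

Let $\Theta\in\mathbb A$, and write row $i$ of $\Theta^*-\Theta$ as $\vartheta x^\top$ with $\vartheta\ge0$ and $\|x\|=1$. By (15), some $t\in J$ satisfies $\epsilon_tx^\top z_t\ge\alpha$. Consistency at this time gives

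$$1\ge\epsilon_t(d_{t,i}+\vartheta x^\top z_t)\ge1-\beta+\alpha\vartheta .$$

Thus $\vartheta\le\beta/\alpha$. Repeating the argument for all $p$ rows gives the first bound in (7).

**3) Least squares.** Apply (15), without conditioning, to the $h$ residue classes of $\{\ell+1,\dots,T\}$ modulo $h$. Each class has at least $M_0$ elements. Bounding the first $\ell$ regressors by (6), we obtain

$$\frac{\alpha^2T}{32}\,I\preceq\sum_{t=1}^Tz_tz_t^\top\preceq V I,\qquad V=68\kappa^2T. \tag{16}$$

For unit vectors $a\in\mathbb R^p$ and $x\in\mathbb R^r$ and any $\theta\in\mathbb R$, the process

$$\exp\Big(\theta\sum_{t\le k}(a^\top d_t)(x^\top z_t)-\frac{\theta^2}2\sum_{t\le k}(x^\top z_t)^2\Big)$$

is a supermartingale. Hence the probability that (16) holds and $\sum_t(a^\top d_t)(x^\top z_t)\ge\sqrt{24nV}$ is at most $e^{-12n}$. A union bound over $1/4$-nets, with at most $9^{4n}$ pairs, gives

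$$\Big\|\sum_{t=1}^Td_tz_t^\top\Big\|\le2\sqrt{24nV}$$

on the event (16), except with probability $e^{-3n}$. Since $\Theta_{\rm LS}-\Theta^*=(\sum_td_tz_t^\top)(\sum_tz_tz_t^\top)^{-1}$, the second bound in (7) follows.

The total failure probability is at most $(3p+2h)e^{-M_0/64}+e^{-3n}$. This is at most $e^{-n}$ for $M_0\ge320n$. ∎
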